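\documentclass[11pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Sph}{\mathbb S}
\newcommand{\PP}{\mathcal P}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\BB}{\mathcal B}
\newcommand{\Levi}{\mathcal L}
\newcommand{\EE}{\mathsf E_{\beta,\vartheta}}
\newcommand{\uu}{\mathsf u}
\newcommand{\vv}{\mathsf v}
\newcommand{\proj}{\mathsf P^\perp}
\newcommand{\diff}{\,\mathrm d}
\newcommand{\ddb}{i\partial\bar\partial}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
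\DeclareMathOperator{\im}{Im}

\title{Perceptrons and the number of atoms\\ in attention's mean-field landscape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a mean-field model of Transformers, the distribution of tokens on $\Sph^{d-1}$ follows the Wasserstein gradient flow of an attention energy plus a perceptron potential. For a GeLU perceptron with weights in general position, we prove that in every dimension $d$ and at every inverse temperature $\beta$, every critical point consists of at most $C(1+\beta)^{2(d-1)}$ atoms. The global minimizer attains this order as $\beta\to\infty$. For ReLU perceptrons the sharp order on the circle is $\beta$, whereas for $d\ge3$ atomicity fails on an open set of parameters.
\end{abstract}

\section{Introduction}

A Transformer \cite{Vaswani} alternates self-attention, which couples the tokens, with a perceptron, which acts on each token separately. When depth is read as time and normalized tokens as points of $\Sph^{d-1}$, one obtains a particle system. For suitable weights its mean-field limit is a Wasserstein gradient flow \cite{Sander,GLPR}, and the critical points of the energy are the configurations that a very deep network can approach.

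Attention alone has diffuse critical points. The uniform measure minimizes the isotropic energy, and the minimizer has a smooth positive density for every positive definite interaction matrix \cite{Kachaiev}, which settles a conjecture of \cite{Burger}. \'Alvarez-L\'opez, Geshkovski and Ruiz-Balet \cite{AGR} discovered that a perceptron changes this picture. Consider either a critical point for a non-analytic ReLU potential, or a critical point with coercive Hessian for an analytic activation such as GeLU. They proved that its support is finite if $d=2$, and has zero surface measure for every $d$ \cite[Theorems 3.1, 3.2 and 3.3(i)]{AGR}. Later work on the perceptron block has studied its ability to steer tokens \cite{Maranzatto,Mudarisov}.

For $d\ge3$, atomicity is obtained in \cite[Theorem 3.3(ii)--(iii)]{AGR} on a dense set of parameters $U_\mu$ which is chosen \emph{after} the measure $\mu$. As noted in \cite[Remark 5.5]{AGR}, this does not exclude non-atomic critical points. In particular it does not provide a perceptron all of whose critical points are atomic. To our knowledge it has remained open whether a typical perceptron has this property, and no bound on the total number of atoms was known, even on the circle. We answer the first question for both GeLU and ReLU, and find the sharp order of the number of atoms whenever the answer is positive.

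Other mechanisms for discreteness do not seem to apply. Those of \cite{CFP,Bilyk} concern minimizers of energies without external field. Finite Gaussian mixtures have recently been shown to have finitely many modes \cite{Wang,Amendola,Okuno}, but there the mixing measure is finitely supported by assumption. In one variable, the atoms of an optimal measure can be counted through the zeros of a holomorphic function, as in \cite{Dytso,PW}. In several variables the zeros of an entire map need not be isolated, and even when they are, the growth of the map does not control their number \cite{CS}; see \cite{Buhovsky} for a coarse substitute. We show that the GeLU drift dominates attention far out on the complexified sphere, except near an explicit cone, and that this cone is thin enough for a B\'ezout-type estimate to hold.

\subsection*{Our contributions}

\begin{itemize}
\item For GeLU perceptrons with weights in general position, every critical point has at most $C(1+\beta)^{2(d-1)}$ points in its support (\textbf{Theorem \ref{thm:main}}). The condition on the weights is explicit, open, dense and independent of the measure, and no stability is assumed. Finiteness persists for softmax attention (\textbf{Proposition \ref{prop:softmax}}).

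\item The exponent $2(d-1)$ is sharp for every such perceptron, because each atom of the global minimizer has mass $O(\beta^{-2(d-1)})$ (\textbf{Theorem \ref{thm:lower}}).

\item Critical points with coercive Hessian have finite support in every dimension, for all weights, and for ReLU as well as all $C^1$ activations (\textbf{Theorem \ref{thm:sopd}}).

\item For ReLU perceptrons on the circle, the largest number of atoms is of order $\beta$. For $d\ge3$ there is an open set of parameters on which even the global minimizer is not atomic (\textbf{Theorem \ref{thm:relu}}).
\end{itemize}

\section{Setup}

We use the model of \cite{AGR}, allowing biases and any number $m$ of neurons. Throughout, $d\ge2$, $\sigma_d$ is the uniform probability measure on $\Sph^{d-1}$, $\nabla$ is the spherical gradient, and $\proj_xy\coloneqq y-(x\cdot y)x$. Unless stated otherwise, $c$ and $C$ are positive constants which depend only on $d$ and the perceptron, and may change from line to line.

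\subsection{The energy and its gradient flow}

A perceptron is given by a locally Lipschitz activation $\sigma$ and weights $\vartheta=(a_j,b_j,\omega_j)_{1\le j\le m}$, with $a_j\in\R^d$ and $b_j,\omega_j\in\R$. Choosing $\varphi$ with $\varphi'=2\sigma$, its potential and its drift are
\begin{equation}\label{eq:uv}
\vv(x)\coloneqq\sum_{j=1}^m\omega_j\varphi(a_j\cdot x+b_j),\qquad
\uu(x)\coloneqq\proj_x\sum_{j=1}^m\boldsymbol\omega_j\,\sigma(a_j\cdot x+b_j),
\end{equation}
where $\boldsymbol\omega_j\coloneqq\omega_ja_j$, so that $\uu=\frac12\nabla\vv$. The ReLU is $\sigma(s)=s_+$, with $\varphi(s)=s_+^2$. The GeLU is $\sigma(s)=s\Phi(s)$, where $\Phi$ is the standard normal distribution function.

For $\beta>0$ and $\mu\in\PP(\Sph^{d-1})$ let
\[
f^\mu(x)\coloneqq\int e^{\beta x\cdot y}\diff\mu(y),\qquad
F_\mu(x)\coloneqq\proj_x\int e^{\beta x\cdot y}y\diff\mu(y).
\]
The energy
\[
\EE[\mu]\coloneqq\frac1{2\beta}\iint e^{\beta x\cdot y}\diff\mu(x)\diff\mu(y)+\frac12\int\vv\diff\mu
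\]
has first variation $H_\mu\coloneqq\beta^{-1}f^\mu+\frac12\vv$, whose gradient is $g_\mu\coloneqq F_\mu+\uu$. Its ascending and descending gradient flows are
\begin{equation}\label{eq:flow}
\partial_t\mu(t)\pm\operatorname{div}\big(\mu(t)\,g_{\mu(t)}\big)=0.
\end{equation}

\subsection{Critical points}

A measure $\mu$ is a \emph{critical point}, or is \emph{stationary}, if $g_\mu=0$ on $\supp\mu$. One example is the global minimizer $\mu_*$ of $\EE$, which exists and is unique by compactness and strict convexity \cite[Proposition 3.7]{AGR}.

Following \cite{AGR}, a critical point is \emph{strictly second-order positive-definite} (strictly SOPD) if there is $\kappa>0$ such that, for every $\xi=\nabla\phi$ with $\phi\in C^\infty(\Sph^{d-1})$, the derivative below exists and satisfies
\begin{equation}\label{eq:sopd}
\frac{\mathrm d^2}{\mathrm dt^2}\Big|_{t=0}\EE\big[(x\mapsto\exp_x(t\xi(x)))_\#\mu\big]\ge\kappa\int|\xi|^2\diff\mu .
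\end{equation}

\subsection{General position}

We say that $\vartheta$ is \emph{in general position} if
\begin{equation}\label{eq:GP}
\begin{gathered}
m\ge d-1,\qquad \omega_j\ne0\ \text{ for all }j,\\
(a_j)_{j\in J}\text{ is linearly independent whenever }|J|\le d .
\end{gathered}
\end{equation}
For each $m\ge d-1$ this excludes only a proper algebraic set of weights. In the setting $m=d$ of \cite{AGR}, it reads $\omega_1\cdots\omega_d\det(a_1,\dots,a_d)\neq0$.

\section{Results}

\subsection{Atomicity of critical points}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $d\ge2$, let $\sigma$ be the GeLU, and let $\vartheta$ be in general position. There is $C=C(\vartheta)$ such that, for every $\beta>0$ and every $\mu\in\PP(\Sph^{d-1})$, the field $g_\mu$ has at most $C(1+\beta)^{2(d-1)}$ zeros on $\Sph^{d-1}$. In particular, every critical point $\mu$ of $\EE$ is purely atomic, and
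\[
\#\supp\mu\le C(1+\beta)^{2(d-1)} .
\]
\end{theorem}

Since unstable critical points are covered too, the theorem constrains every trajectory.

\begin{corollary}\label{cor:flow}
In the setting of Theorem \ref{thm:main}, let $\mu(t)$ solve \eqref{eq:flow}, with either sign and any initial measure. As $t\to\infty$, the $W_2$-distance from $\mu(t)$ to the set of measures supported on at most $C(1+\beta)^{2(d-1)}$ points tends to zero.
\end{corollary}

Theorem \ref{thm:main} is false for general analytic activations, and \eqref{eq:GP} cannot be dropped; see Remark \ref{rem:sharp}. For strictly SOPD critical points, finiteness holds without these restrictions.

\begin{theorem}\label{thm:sopd}
Let $d\ge2$ and $\beta>0$, let $\vartheta$ be arbitrary, and let $\sigma$ be the ReLU or any $C^1$ function. Then every strictly SOPD critical point of $\EE$ has finite support.
\end{theorem}

\subsection{Anti-concentration and sharpness}

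\begin{theorem}\label{thm:lower}
Let $d\ge2$, let $\sigma$ be the GeLU, and let $\vartheta$ be in general position. There are $c,C,\beta_0>0$ such that, for $\beta\ge\beta_0$, every atom of $\mu_*$ has mass at most $C\beta^{-2(d-1)}$, and
\[
c\,\beta^{2(d-1)}\le\#\supp\mu_*\le C\beta^{2(d-1)} .
\]
\end{theorem}

The kernel has width $\beta^{-1/2}$, which might suggest only $\beta^{(d-1)/2}$ atoms. The true number is larger because attention can cancel the spherical harmonics of the GeLU potential up to a degree of order $\beta^2$. The minimizer is then an approximate quadrature rule of that degree.

\subsection{ReLU perceptrons}

\begin{theorem}\label{thm:relu}
Let $\sigma(s)=s_+$.

\smallskip\noindent\textbf{(i)} Let $d=2$ and assume that $\vv$ is not real-analytic on $\Sph^1$. There are $c,C,\beta_0>0$ such that, for $\beta\ge\beta_0$, every critical point satisfies $\#\supp\mu\le C\beta$, while $\#\supp\mu_*\ge c\beta$.

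\smallskip\noindent\textbf{(ii)} Let $d\ge3$ and $m\ge1$, and set all biases to zero. There is an open set $\mathcal U\subset\R_{>0}\times(\R^{d+1})^m$ of parameters $(\beta,\vartheta)$, in which every $\beta>0$ occurs, for which the uniform measure on some $(d-2)$-dimensional sphere inside $\{a_1\cdot x>0\}$ is stationary. On a nonempty open subset of $\mathcal U$, the minimizer $\mu_*$ is supported in $\{a_1\cdot x>0\}$ and is not purely atomic.
\end{theorem}

Part (i) is a sharp quantitative form of \cite[Theorem 3.1]{AGR}. Part (ii) shows that the dense set $U_\mu$ of \cite[Theorem 3.3(iii)]{AGR} cannot be chosen independently of $\mu$.

\subsection{Discussion}

\noindent\emph{(i) General weights.} Theorem \ref{thm:main} follows from Proposition \ref{prop:count}, which uses only that the attention field is entire of exponential type. It therefore covers unnormalized attention with several heads and arbitrary query, key and value matrices. It also covers generic output weights $\boldsymbol\omega_j$ that are not collinear with $a_j$. For such non-gradient systems it controls the measures on whose support the velocity vanishes, but not all solutions of $\operatorname{div}(\mu g_\mu)=0$.

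\smallskip\noindent\emph{(ii) What remains open.} The constant $C(\vartheta)$ comes from compactness arguments and is not explicit. Our proof of Theorem \ref{thm:main} does not apply to activations with complex poles, such as $\tanh$. We also do not classify the non-atomic critical points of ReLU perceptrons.

\section{Proofs}

\subsection{Preliminaries}\label{ss:prelim}

In Sections \ref{ss:prelim} and \ref{ss:main}, $\sigma$ is the GeLU. On $\CC^d$ we write $z\cdot w=\sum z_lw_l$ for the bilinear product, $|z|$ for the Hermitian norm, and $B_r$ for the open ball of radius $r$ about $0$. The formulas for $\uu$, $\vv$, $f^\mu$ and $F_\mu$ define entire maps, and
\begin{equation}\label{eq:type}
|f^\mu(z)|\le e^{\beta|z|},\qquad |F_\mu(z)|\le(1+|z|^2)e^{\beta|z|}\le e^{(\beta+2)|z|}.
\end{equation}
The sphere lies in the complex manifold $\QQ\coloneqq\{z\in\CC^d:z\cdot z=1\}$. The Levi form of a smooth real function $\psi$ is $\Levi\psi(z;\xi)\coloneqq\sum_{k,l}\partial_k\bar\partial_l\psi(z)\xi_k\bar\xi_l$. We say that $\psi$ is plurisubharmonic (psh) where this form is nonnegative, and strictly psh where it is positive definite.

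At no extra cost, in these two sections we let the vectors $\boldsymbol\omega_j\in\R^d$ in the definition of $\uu$ be arbitrary, subject to
\begin{equation}\label{eq:minors}
m\ge d-1,\qquad \det(a_j\cdot\boldsymbol\omega_l)_{j,l\in J}\ne0\quad\text{whenever }1\le|J|\le d .
\end{equation}
For $\boldsymbol\omega_j=\omega_ja_j$ this is exactly \eqref{eq:GP}. Let $W_J$ be the complex span of $(\boldsymbol\omega_j)_{j\in J}$. We use three immediate consequences of \eqref{eq:minors}.
\begin{itemize}
\item[(A)] If $W_J\ne\CC^d$, then $(\boldsymbol\omega_j)_{j\in J}$ is linearly independent.
\item[(B)] The map $z\mapsto(a_j\cdot z)_{j\in J}$ is injective on $W_J$.
\item[(C)] If $a_j\cdot z=0$ for all $j$, then $z$ is a complex multiple of a real vector. If moreover $z\cdot z=0$, then $z=0$.
\end{itemize}

Define
\[
h_j(z)\coloneqq-\tfrac12\re\big((a_j\cdot z)^2\big),\qquad h\coloneqq\max_jh_j,\qquad J(z)\coloneqq\{j:h_j(z)=h(z)\},
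\]
and
\[
\BB\coloneqq\big\{z\in\CC^d:\ z\cdot z=0,\ \text{ and either }h(z)\le0\text{ or }z\in W_{J(z)}\big\}.
\]
The set $\BB$ contains $0$ and is invariant under positive dilations. It is closed, because $J(z')\subset J(z)$ for all $z'$ near $z$. Away from $\BB$, the drift has Gaussian growth.

\begin{lemma}\label{lem:growth}
For every compact $K\subset\CC^d\setminus\BB$ there are $c,R_0>0$, depending also on $K$, such that $|\uu(z)|\ge e^{cR^2}$ whenever $R\ge R_0$, $z\in\QQ$ and $z/R\in K$.
\end{lemma}

\begin{proof}
From $\Phi(s)=\frac12+\frac s{\sqrt{2\pi}}\int_0^1e^{-s^2t^2/2}\diff t$ we get
\begin{equation}\label{eq:gelu1}
|\sigma(s)|\le(1+|s|)^2\max\big\{1,|e^{-s^2/2}|\big\}\qquad(s\in\CC).
\end{equation}
Moreover, $\operatorname{erfc}(s)\sim e^{-s^2}/(\sqrt\pi s)$ as $s\to\infty$, uniformly in closed subsectors of $|\arg s|<3\pi/4$ \cite[7.12.1]{DLMF}. Hence, in closed subsectors of $\{\re(s^2)<0\}$,
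\begin{equation}\label{eq:gelu2}
\sigma(s)=s-\tfrac s2\operatorname{erfc}(s/\sqrt2)\sim-\tfrac1{\sqrt{2\pi}}e^{-s^2/2}.
\end{equation}

If the lemma fails, there are $R_k\to\infty$ and $z_k\in\QQ$ with $z_k/R_k\to\zeta\in K$ and $\limsup R_k^{-2}\log|\uu(z_k)|\le0$. Then $\zeta\cdot\zeta=0$. Since $\zeta\notin\BB$, we have $h(\zeta)>0$ and $\zeta\notin W_J$, where $J=J(\zeta)$. By (A), the vectors $\zeta$ and $(\boldsymbol\omega_j)_{j\in J}$ are linearly independent. So there is $c>0$ such that, for large $k$,
\[
\Big|\tau z_k+\sum_{j\in J}\alpha_j\boldsymbol\omega_j\Big|\ge c\max_{j\in J}|\alpha_j|\qquad\text{for all }\tau,\alpha_j\in\CC .
\]
Put $s_{jk}=a_j\cdot z_k+b_j$. As $\uu(z_k)$ differs from $\sum_j\sigma(s_{jk})\boldsymbol\omega_j$ by a multiple of $z_k$,
\[
|\uu(z_k)|\ge c\max_{j\in J}|\sigma(s_{jk})|-C\sum_{j\notin J}|\sigma(s_{jk})| .
\]
By \eqref{eq:gelu2} the first term is $\exp((h(\zeta)+o(1))R_k^2)$. By \eqref{eq:gelu1} the second is $O(\exp(h'R_k^2))$ for some $h'<h(\zeta)$. This contradicts the choice of $z_k$.
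\end{proof}

A nonzero function with compact support cannot be psh everywhere. The key point is that it can be psh near $\BB$. The stratum-by-stratum construction below is in the spirit of those of Catlin \cite{Catlin} and Sibony \cite{Sibony}.

\begin{lemma}\label{lem:barrier}
There is a nonnegative $\chi\in C_c^\infty(\CC^d)$ with $\chi(0)>0$ which is psh on a neighborhood of $\BB$.
\end{lemma}

\begin{proof}
Write $w_j(z)=(a_j\cdot z)^2$, and fix $r>0$ such that $|w_j|<1$ on $\overline B_r$ for all $j$. Let $K=\BB\cap\overline B_r$ and $\Sigma=\BB\cap\partial B_r$. Split $K$ into the sets
\[
K_0\coloneqq K\cap\{h\le0\},\qquad S_J\coloneqq\{z\in K:h(z)>0,\ J(z)=J\}.
\]
List the nonempty subsets $J_1,J_2,\dots$ of $\{1,\dots,m\}$ in order of nonincreasing cardinality, and put $K_k=K_0\cup S_{J_1}\cup\dots\cup S_{J_k}$. A limit $z$ of points of $S_J$ satisfies $h(z)=0$ or $J(z)\supset J$, so each $K_k$ is compact. We prove by induction on $k$ that there is a real $\psi\in C^\infty(\CC^d)$ with
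\begin{equation}\label{eq:induction}
\psi(0)=0,\qquad\psi<0\text{ on }\Sigma,\qquad\psi\text{ strictly psh at each point of }K_k .
\end{equation}

\smallskip\noindent\textbf{Step 1. The case $k=0$.}
On $K_0$ we have $0\le\re w_j<1$, so
\[
\re(w_j^2-w_j)=(\re w_j)^2-\re w_j-(\im w_j)^2\le0,
\]
with equality only if $w_j=0$. By (C), the pluriharmonic function $\re\sum_j(w_j^2-w_j)$ is negative on the compact set $K_0\cap\Sigma$. For small $\varepsilon>0$, the same is true of the strictly psh function $\psi_0=\re\sum_j(w_j^2-w_j)+\varepsilon|z|^2$. Thus the compact set $\Sigma\cap\{\psi_0\ge0\}$ lies in $\{h>0\}$. Subtracting from $\psi_0$ a nonnegative function in $C_c^\infty(\{h>0\})$ which is large on this set gives \eqref{eq:induction}.

\smallskip\noindent\textbf{Step 2. A map with finite fibers.}
Suppose that $\psi$ satisfies \eqref{eq:induction} for $k-1$, and let $J=J_k$. The open set $O=\{z:h(z)>0,\ J(z)\subset J\}$ contains $S_J$ and is disjoint from $K_{k-1}$. We shall only add to $\psi$ functions in $C_c^\infty(O)$. This changes nothing near $K_{k-1}$, which contains $0$. For any $\widetilde\psi$ so obtained, the set $Z(\widetilde\psi)$ of points of $K_k$ where $\widetilde\psi$ is not strictly psh is therefore a compact subset of $S_J$.

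Let $\Pi$ be a complex linear map with kernel $W_J$, and set
\[
\Psi(z)\coloneqq\big(\Pi z,\ z\cdot z,\ (w_j(z)-w_l(z))_{j,l\in J}\big).
\]
Suppose $\Psi(z)=0$. Then $z\in W_J$, and there is $s\in\CC\setminus\{0\}$ such that $a_j\cdot z\in\R s$ for all $j\in J$. The vector $\im(z/s)$ belongs to $W_J$, so it vanishes by (B). Thus $z/s$ is real, and $z\cdot z=0$ forces $z=0$. The components of $\Psi$ are homogeneous of positive degree. Hence, if a fiber of $\Psi$ contained a sequence $z_l\to\infty$, any limit point of $z_l/|z_l|$ would be a nonzero zero of $\Psi$. The fibers are therefore compact algebraic sets, and so they are finite.

\smallskip\noindent\textbf{Step 3. Positivity on $\ker\mathrm d\Psi$.}
Let $p\in Z(\psi)$. Choose a closed ball $D\subset O$ centered at $p$, of radius less than $1$, whose boundary misses the fiber of $\Psi$ through $p$. Choose a smooth $\theta\ge0$ on the target of $\Psi$ which equals $1$ at $\Psi(p)$ and vanishes near $\Psi(\partial D)$. Define
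\[
\phi_p(z)=\theta(\Psi(z))\big(|z-p|^2-1\big)\ \text{ on }D,\qquad\phi_p=0\ \text{ elsewhere}.
\]
Then $\phi_p\in C_c^\infty(O)$ and $\phi_p\le0$. Since $\Psi$ is holomorphic,
\[
\Levi\phi_p(z;\xi)=\theta(\Psi(z))|\xi|^2\qquad\text{for }z\in D,\ \xi\in\ker\mathrm d\Psi(z).
\]
By compactness of $Z(\psi)$, adding to $\psi$ a large multiple of a finite sum of such functions gives $\psi_1\le\psi$ with
\begin{equation}\label{eq:kernel}
\Levi\psi_1(z;\xi)>0\qquad\text{for }z\in S_J,\ 0\ne\xi\in\ker\mathrm d\Psi(z).
\end{equation}

\smallskip\noindent\textbf{Step 4. Positivity in all directions.}
The function
\[
\rho(z)\coloneqq|\Pi z|^2+|z\cdot z|^2+\sum_{j,l\in J}\big(\re(w_j(z)-w_l(z))\big)^2
\]
vanishes on $S_J$ together with its differential, and $\Levi\rho(z;\xi)\ge\frac12|\mathrm d\Psi(z)\xi|^2$. By \eqref{eq:kernel}, $\Levi\rho$ is positive on the compact set of pairs $(z,\xi)$ with $z\in Z(\psi_1)$, $|\xi|=1$ and $\Levi\psi_1(z;\xi)\le0$. So $\psi_1+M\rho$ is strictly psh at each point of $Z(\psi_1)$ for some $M>0$.

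Take $\delta>0$ with $\psi_1<-2\delta$ on $\Sigma$. Take $\eta\in C_c^\infty(O\cap\{M\rho<\delta\})$ with $0\le\eta\le1$ and $\eta=1$ on $Z(\psi_1)$. Then $\psi_1+M\eta\rho<-\delta$ on $\Sigma$. At points of $S_J$ its Levi form is $\Levi\psi_1+M\eta\Levi\rho$, which is positive definite. This completes the induction.

\smallskip\noindent\textbf{Step 5. Truncation.}
We now have a function $\psi$ which is strictly psh on an open set $V\supset K$, with $\psi(0)=0$ and $\psi<-\delta$ on $\Sigma$ for some $\delta>0$. The compact set $K'=K\cap\{\psi\ge-\delta\}$ lies in $V\cap B_r$. Let $\eta\in C_c^\infty(V\cap B_r)$ be nonnegative and equal to $1$ near $K'$. Let $\Lambda\colon\R\to[0,\infty)$ be smooth and convex, with zero set $(-\infty,-\delta]$. Then $\chi=\eta\,\Lambda(\psi)$ is positive at $0$, is psh near $K'$, and vanishes near every other point of $\BB$.
\end{proof}

We use the maximum principle in the following form.

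\begin{lemma}\label{lem:max}
Let $X\subset\CC^d$ be an irreducible analytic set of positive dimension which meets $B_r$, and let $\psi$ be a smooth real function near $X\cap\overline B_r$. If all maximum points of $\psi|_{X\cap\overline B_r}$ lie in $B_r$, then $\psi$ is not psh on any neighborhood of the set of these points.
\end{lemma}

\begin{proof}
Suppose otherwise, and let $p$ be a maximum point of largest norm. By the local parametrization of analytic sets \cite{Chirka}, there is a nonconstant holomorphic map $\gamma$ from a disc into $X$ with $\gamma(0)=p$. After shrinking the disc, $\psi\circ\gamma$ is subharmonic and maximal at $0$, hence constant. So the image of $\gamma$ consists of maximum points, and $|\gamma|^2$ is maximal at $0$. This forces $\gamma$ to be constant.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:flow}}\label{ss:main}

By \eqref{eq:type}, Theorem \ref{thm:main} is the case $F=F_\mu$, $T=\beta+2$ of the next statement.

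\begin{proposition}\label{prop:count}
Assume \eqref{eq:minors}. There is $C$, depending only on the perceptron, with the following property. If $T\ge1$ and $F\colon\CC^d\to\CC^d$ is entire with $|F(z)|\le e^{T(1+|z|)}$, then $F+\uu$ has at most $CT^{2(d-1)}$ zeros on $\Sph^{d-1}$.
\end{proposition}

Step 3 below is the integration by parts of Chern, Levine and Nirenberg \cite{CLN}. The idea of applying it to unbounded functions whose singularities lie in a suitably pseudoconvex set is found in \cite[Chapter III]{Demailly} and \cite{FS}. Step 4 is a standard comparison of Monge--Amp\`ere masses. We give both arguments in full.

\begin{proof}
\textbf{Step 1. Rescaling.}
Let $n=d-1$. By dilating and multiplying the function of Lemma \ref{lem:barrier}, choose successively radii $1=r_n<r_{n-1}<\dots<r_0$ and functions
\[
0\le\chi_k\in C_c^\infty(B_{r_{k-1}}),\qquad\chi_k\ge1\text{ on }B_{r_k}\qquad(k=n,\dots,1),
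\]
all psh on one open set $U\supset\BB$. These choices depend only on the perceptron. For a constant $M>1$, set
\[
R=MT,\qquad\QQ_R=\{z:z\cdot z=R^{-2}\},\qquad G(z)=F(Rz)+\uu(Rz).
\]
On $\overline B_{r_0}$ we have $|F(Rz)|\le\exp((1+r_0)R^2/M)$. By \eqref{eq:gelu1}, and by Lemma \ref{lem:growth} applied to $\overline B_{r_0}\setminus U$, we can fix $M$ depending only on the perceptron so that
\begin{equation}\label{eq:twosided}
|G|\le e^{CR^2}\ \text{ on }\overline B_{r_0},\qquad|G|\ge1\ \text{ on }(\QQ_R\cap\overline B_{r_0})\setminus U .
\end{equation}
Since $R^{-1}\Sph^{d-1}\subset\QQ_R\cap B_1$, it suffices to show that $G$ has at most $CR^{2n}$ zeros in $\QQ_R\cap B_1$.

\smallskip\noindent\textbf{Step 2. These zeros are isolated in $\QQ_R$.}
Otherwise $\QQ_R\cap G^{-1}(0)$ has an irreducible component $X$ of positive dimension which meets $B_1$. By \eqref{eq:twosided}, $X\cap\overline B_{r_0}\subset U$. The function $\chi_n$ is psh on $U$, is positive somewhere on $X$, and vanishes on $\partial B_{r_0}$. This contradicts Lemma \ref{lem:max}.

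\smallskip\noindent\textbf{Step 3. An upper bound for the Monge--Amp\`ere mass.}
For $0<\varepsilon<1$, the function $u_\varepsilon=\log(|G|^2+\varepsilon)$ is smooth and psh. Put
\[
\Theta=\ddb u_\varepsilon,\qquad\Omega=\ddb|z|^2,\qquad\mathcal I_k=\int_{\QQ_R\cap B_{r_k}}\Theta^k\wedge\Omega^{n-k}.
\]
Up to a constant factor, $\Omega^n$ is the sum of the pullbacks of the volume form of $\CC^n$ under the $d$ coordinate projections. Each projection is at most two-to-one on $\QQ_R$, so $\mathcal I_0\le C$.

At every point of $\QQ_R$ we have the inequality of real $(1,1)$-forms
\[
u_\varepsilon\,\ddb\chi_k\le CR^2\,\Omega .
\]
Indeed, the left side vanishes outside $B_{r_0}$. In $B_{r_0}\cap U$ we have $0\le\ddb\chi_k\le C\Omega$ and $u_\varepsilon\le CR^2$. At the remaining points we have $\ddb\chi_k\le C\Omega$ and, by \eqref{eq:twosided}, $0\le u_\varepsilon\le CR^2$. The form $\Theta^{k-1}\wedge\Omega^{n-k}$ is closed and positive, so Stokes' theorem gives
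\[
\mathcal I_k\le\int_{\QQ_R}\chi_k\,\Theta^k\wedge\Omega^{n-k}
=\int_{\QQ_R}u_\varepsilon\,\ddb\chi_k\wedge\Theta^{k-1}\wedge\Omega^{n-k}\le CR^2\,\mathcal I_{k-1}.
\]
Therefore, uniformly in $\varepsilon$,
\begin{equation}\label{eq:mass}
\int_{\QQ_R\cap B_1}\Theta^n\le CR^{2n}.
\end{equation}

\smallskip\noindent\textbf{Step 4. Each zero carries a definite mass.}
Let $p\in\QQ_R\cap B_1$ be a zero of $G$. Choose holomorphic coordinates $\zeta$ on $\QQ_R$, centered at $p$, such that $\{|\zeta|\le1\}$ is a small neighborhood of $p$ containing no other zero. There $|G|^2\le A|\zeta|^2$ for some $A$. Let
\[
v_\varepsilon=\tfrac12\log(|\zeta|^2+\varepsilon)-A',
\]
with $A'$ so large that $v_\varepsilon\le u_\varepsilon-1$ on $\{\frac12\le|\zeta|\le1\}$ for all $\varepsilon\in(0,1)$. On $\{|\zeta|^2\le\varepsilon\}$ we have $u_\varepsilon\le\log\varepsilon+\log(A+1)$ and $v_\varepsilon\ge\frac12\log\varepsilon-A'$. So $v_\varepsilon\ge u_\varepsilon+1$ on this set when $\varepsilon$ is small.

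Let $\Lambda$ be a smooth convex function with $\Lambda(t)=t_+$ for $|t|\ge1$. Since $0\le\Lambda'\le1$, the function $\widetilde u=u_\varepsilon+\Lambda(v_\varepsilon-u_\varepsilon)$ is psh. It equals $u_\varepsilon$ for $|\zeta|\ge\frac12$ and $v_\varepsilon$ for $|\zeta|^2\le\varepsilon$. By Stokes' theorem and scaling, for small $\varepsilon$,
\begin{align*}
\int_{|\zeta|\le1}\Theta^n=\int_{|\zeta|\le1}(\ddb\widetilde u)^n
&\ge\int_{|\zeta|^2\le\varepsilon}(\ddb v_\varepsilon)^n\\
&=2^{-n}\int_{|\zeta|\le1}\big(\ddb\log(1+|\zeta|^2)\big)^n\eqqcolon c_n>0 .
\end{align*}
Given finitely many zeros, take disjoint such neighborhoods inside $\QQ_R\cap B_1$, and then take $\varepsilon$ small. By \eqref{eq:mass}, there are at most $CR^{2n}/c_n$ of them.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:flow}]
Along the flow, the energy has derivative $\pm\mathcal D(\mu(t))$, where $\mathcal D(\mu)=\int|g_\mu|^2\diff\mu$. The energy is bounded, so $\mathcal D(\mu(t))$ is integrable on $[0,\infty)$. It is also uniformly continuous in $t$, because $\mathcal D$ is continuous on the compact space $(\PP(\Sph^{d-1}),W_2)$ and $t\mapsto\mu(t)$ is Lipschitz. Hence $\mathcal D(\mu(t))\to0$. Every limit point of $\mu(t)$ is thus a critical point, and Theorem \ref{thm:main} applies to it.
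\end{proof}

\subsection{Proof of Theorem \ref{thm:sopd}}

\begin{proof}
Suppose that $\mu$ is strictly SOPD and $\supp\mu$ is infinite. If $\sigma$ is $C^1$, set $A=\supp\mu$, $Z=\varnothing$ and $\widetilde\vv=\vv$.

If $\sigma$ is the ReLU, sort the points of $\supp\mu$ by the signs, in $\{-,0,+\}$, of the $m$ numbers $a_j\cdot x+b_j$. Among the infinite classes, let $A$ be one with the fewest zero signs. Let $Z$ be its set of indices with sign $0$, and let $\widetilde\vv$ be the sum of $\omega_j(a_j\cdot x+b_j)^2$ over its indices with sign $+$. A point of $\supp\mu$ close to a given point of $A$ either lies in $A$ or has fewer zero signs, and only finitely many points do the latter.

In both cases, each point of $A$ has a neighborhood $V$ such that $V\cap\supp\mu\subset A$ and
\[
\vv(x)=\widetilde\vv(x)+\sum_{j\in Z}\omega_j(a_j\cdot x+b_j)_+^2\qquad(x\in V).
\]
The function $\widetilde H=\beta^{-1}f^\mu+\frac12\widetilde\vv$ is $C^2$, and $\nabla\widetilde H=0$ on $A$. Define
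\[
q_x(\xi)=\nabla^2\widetilde H(x)(\xi,\xi)+\sum_{j\in Z}|\omega_j|(a_j\cdot\xi)^2 .
\]
For $\xi=\nabla\phi$ supported in $V$, a second-order Taylor expansion in \eqref{eq:sopd} gives
\begin{equation}\label{eq:local}
\kappa\int|\xi|^2\diff\mu\le\int q_x(\xi(x))\diff\mu(x)+C_\beta\Big(\int|\xi|\diff\mu\Big)^2,
\end{equation}
where the last term bounds the contribution of the mixed derivatives of $e^{\beta x\cdot y}$.

Choose $x_k\in A$ with $x_k\to x_\infty$, $x_k\ne x_\infty$, and $(x_k-x_\infty)/|x_k-x_\infty|\to e$. Then $e$ is a unit tangent vector at $x_\infty$, $\nabla^2\widetilde H(x_\infty)e=0$, and $a_j\cdot e=0$ for $j\in Z$. So $q_{x_\infty}(e)=0$. Let $V_k$ be a neighborhood of $x_k$ as above, of diameter at most $|x_k-x_\infty|/2$. These sets lie in shrinking punctured neighborhoods of $x_\infty$, so $\mu(V_k)\to0$.

Take $\eta_k\in C_c^\infty(V_k)$ with $\eta_k(x_k)=1$. Apply \eqref{eq:local} to $\phi=\tau^{-1}\eta_k\sin(\tau e\cdot x)$ and to $\phi=\tau^{-1}\eta_k\cos(\tau e\cdot x)$, add the results, and let $\tau\to\infty$. With the Cauchy--Schwarz inequality, this yields
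\[
\kappa\int\eta_k^2|\proj_xe|^2\diff\mu\le\int\eta_k^2\,q_x(\proj_xe)\diff\mu+2C_\beta\,\mu(V_k)\int\eta_k^2\diff\mu .
\]
Dividing by $\int\eta_k^2\diff\mu>0$ and letting $k\to\infty$ gives $\kappa\le0$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

For a function or a signed measure $\nu$ on $\Sph^{d-1}$, let $\nu_k$ be its component in the spherical harmonics of degree $k$, and let $\nu_{\le N}=\sum_{k\le N}\nu_k$. We write $\vv_{>N}=\vv-\vv_{\le N}$, and take norms with respect to $\sigma_d$. By the Funk--Hecke formula, the kernel $e^{\beta x\cdot y}$ acts on degree $k$ by the eigenvalue
\[
\lambda_k=\Gamma(\tfrac d2)\big(\tfrac2\beta\big)^{\frac d2-1}I_{k+\frac d2-1}(\beta)
=\sum_{l\ge0}\frac{\Gamma(\frac d2)\,(\beta/2)^{k+2l}}{l!\,\Gamma(k+l+\frac d2)} .
\]
This sequence decreases in $k$, since $I_\alpha(\beta)$ decreases in $\alpha\ge0$ \cite[Section 10.37]{DLMF}. Keeping one term of the series gives
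\begin{equation}\label{eq:lambda}
\lambda_k\ge\Big(\frac\beta{2k+d}\Big)^k,\qquad\lambda_1\ge\frac{\beta^3}{2d(d+2)} .
\end{equation}
For probability measures $\mu$ and $\mu+\nu$ we have
\begin{equation}\label{eq:expand}
\EE[\mu+\nu]-\EE[\mu]=\int H_\mu\diff\nu+\frac1{2\beta}\sum_{k\ge1}\lambda_k\|\nu_k\|_2^2 .
\end{equation}
Let $D_L\asymp L^{d-1}$ be the dimension of the space of spherical polynomials of degree at most $L$. Its reproducing kernel equals $D_L$ on the diagonal, so $\|p\|_\infty^2\le D_L\|p\|_2^2$ on this space. The next lemma holds for any activation.

\begin{lemma}\label{lem:quad}
Suppose that the integers $N\ge0$ and $L\ge1$ satisfy
\begin{equation}\label{eq:conditions}
\beta\sum_{k=1}^N\frac{\|\vv_k\|_\infty}{\lambda_k}\le1,\qquad 8\beta D_{2L}\|\vv_{>N}\|_\infty\le\lambda_{2L}.
\end{equation}
Then every atom of $\mu_*$ has mass at most $2/D_L$.
\end{lemma}

\begin{proof}
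By the first condition, $\rho=1-\frac\beta2\sum_{k=1}^N\vv_k/\lambda_k$ is a probability density and $\rho_{\le2L}\le\frac32$. Moreover $H_{\rho\sigma_d}-\frac12\vv_{>N}$ is constant. Apply \eqref{eq:expand} with $\mu=\rho\sigma_d$ and $\nu=\mu_*-\rho\sigma_d$. The left side is nonpositive, so
\begin{equation}\label{eq:close}
\sum_{k\ge1}\lambda_k\|\nu_k\|_2^2\le2\beta\|\vv_{>N}\|_\infty .
\end{equation}
The second condition now gives $\|\nu_{\le2L}\|_\infty^2\le D_{2L}\|\nu_{\le2L}\|_2^2\le\frac14$. Hence $(\mu_*)_{\le2L}\le2$.

We conclude with the classical Christoffel function bound for quadrature weights. Let $p$ be the reproducing kernel of degree $L$ at a point $x$, so that $p(x)=\|p\|_2^2=D_L$. Then
\[
\mu_*(\{x\})D_L^2\le\int p^2\diff\mu_*=\int p^2\,(\mu_*)_{\le2L}\diff\sigma_d\le2D_L .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By \eqref{eq:gelu1}, $|\vv(z)|\le Ce^{C|z|^2}$ on $\CC^d$. Let $p_l$ be the homogeneous part of degree $l$ of the Taylor series of $\vv$, and let $k\ge1$. Cauchy's estimate for $\tau\mapsto\vv(\tau x)$ on $|\tau|=2\sqrt k$ gives $|p_l|\le Ce^{4Ck}(2\sqrt k)^{-l}$ on the sphere. Only the terms with $l\ge k$ contribute to $\vv_k$. Thus, for some $A=A(\vartheta)$,
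\[
\|\vv_k\|_\infty\le\sqrt{D_k}\sum_{l\ge k}\|p_l\|_\infty\le\big(A/\sqrt k\big)^k\qquad(k\ge1).
\]
With $A_1=(d+2)A$, \eqref{eq:lambda} then gives $\|\vv_k\|_\infty/\lambda_k\le(A_1\sqrt k/\beta)^k$.

Take $L=\lfloor\beta^2/(16A_1^2)\rfloor$ and $N=4L$. Then $A_1\sqrt k/\beta\le\frac12$ for $k\le N$, so
\[
\beta\sum_{k=1}^N\frac{\|\vv_k\|_\infty}{\lambda_k}\le\frac{A\beta}{\lambda_1}+\frac{A_1^2}\beta\sum_{k\ge2}k\,2^{2-k}=O(\beta^{-1}).
\]
Furthermore, for large $\beta$,
\[
\|\vv_{>N}\|_\infty\le\sum_{k>N}\big(A/\sqrt N\big)^k\le(C/\beta)^{4L},\qquad
\lambda_{2L}\ge\Big(\frac\beta{4L+d}\Big)^{2L}\ge(c/\beta)^{2L}.
\]
So \eqref{eq:conditions} holds for large $\beta$, and each atom of $\mu_*$ has mass at most $2/D_L\le C\beta^{-2(d-1)}$. By Theorem \ref{thm:main}, $\mu_*$ is purely atomic with at most $C\beta^{2(d-1)}$ atoms. Since their masses sum to $1$, the lower bound follows.
\end{proof}

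\begin{remark}\label{rem:sharp}
The following examples concern the hypotheses of Theorem \ref{thm:main}.

\smallskip\noindent\emph{(i) The condition $m\ge d-1$ is necessary.} Suppose that all $a_j$ lie in a subspace $W$ of dimension $d-2$. By uniqueness, $\mu_*$ is invariant under the orthogonal group of $W^\perp$, so its atoms lie in $W$. On the other hand, \eqref{eq:close} with $N=0$ and \eqref{eq:lambda} show that $\mu_*\to\sigma_d$ weakly as $\beta\to\infty$. The total mass of the atoms therefore tends to $0$.

\smallskip\noindent\emph{(ii) In \eqref{eq:GP}, $|J|\le d$ cannot be replaced by $|J|\le d-1$.} Let $m=d\ge3$. Let $n_1,\dots,n_{d-1}$ be the vertices of a regular simplex centered at the origin of $\{e_1,e_2\}^\perp$, and let $n_d=0$. Take $a_j=e_1+n_j$, $b_j=0$ and $\omega=(1,\dots,1,1-d)$. Any $d-1$ of the $a_j$ are independent. On the unit circle of $\operatorname{span}(e_1,e_2)$ we have $\uu(x)=\sigma(x_1)\proj_x\sum_j\omega_ja_j=0$, so the uniform measure on this circle is stationary.

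\smallskip\noindent\emph{(iii) Analyticity of $\sigma$ does not suffice.} For $\sigma(s)=s$, the example of \cite[Remark 5.5]{AGR}, we have $\vv_{>2}=0$. For any weights and all large $\beta$, the density $\rho$ in the proof of Lemma \ref{lem:quad}, with $N=2$, is then stationary.
\end{remark}

\subsection{Proof of Theorem \ref{thm:relu}}

\begin{proof}[Proof of (i)]
Cover the circle by finitely many nondegenerate closed arcs $A_k$, on each of which $\frac12\partial_\theta\vv$ equals a trigonometric polynomial $t_k$. The $t_k$ are not all equal, since $\vv$ is not analytic. If $\mu$ is stationary, then $\supp\mu\cap A_k$ consists of zeros of the entire function
\[
g_k(\theta)=\int e^{\beta\cos(\phi-\theta)}\sin(\phi-\theta)\diff\mu(\phi)+t_k(\theta).
\]
We claim that $\max_\R|g_k|\ge c$ for all $k$, all large $\beta$ and all stationary $\mu$. Otherwise, for some fixed $k$, $g_k\to0$ uniformly on $\R$ along a sequence of stationary measures with $\beta\to\infty$. The $l$-th Fourier coefficient of $g_k-t_k$ has modulus $|l|\lambda_{|l|}|\widehat\mu(l)|/\beta$, and it stays bounded. By \eqref{eq:lambda}, $\widehat\mu(l)\to0$ for each $l\ne0$, so $\mu\to\sigma_2$ weakly. Now choose $k'$ with $t_{k'}\ne t_k$, and an open arc $A\subset A_{k'}$ on which $|t_{k'}-t_k|$ has a positive lower bound. Eventually $g_{k'}=g_k+t_{k'}-t_k$ has no zero in $A$, so $\mu(A)=0$. This contradicts the weak convergence and proves the claim.

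For $\beta\ge1$ we have $|g_k|\le e^{C\beta}$ on $\{|\im\theta|\le2\pi\}$. Apply Jensen's formula in the disc of radius $2\pi$ about a real point where $|g_k|\ge c$. It bounds by $C\beta$ the number of zeros in the concentric disc of radius $\pi$, which contains a full period. Summing over $k$ gives the upper bound.

For the lower bound take $N=0$ and $L=\lfloor\beta/16\rfloor$. For large $\beta$, \eqref{eq:lambda} gives $\lambda_{2L}\ge2^{2L}$, so \eqref{eq:conditions} holds. By Lemma \ref{lem:quad}, each of the finitely many points of $\supp\mu_*$ has mass at most $C/\beta$.
\end{proof}

\begin{proof}[Proof of (ii)]
For $a_1\ne0$ put $p=a_1/|a_1|$, $\gamma=-\omega_1|a_1|^2$, and $\mathcal C=\{x\in\Sph^{d-1}:p\cdot x\ge\frac12\}$. The function
\[
\Gamma_\beta(t)=e^\beta\int_{\Sph^{d-2}}(1-\eta_1)\,e^{-\beta(1-t^2)(1-\eta_1)}\diff\sigma_{d-1}(\eta)
\]
is continuous and strictly increasing on $[0,1]$, with $\Gamma_\beta(1)=e^\beta$. Define $\mathcal U$ by the open conditions
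\[
a_1\ne0,\qquad\Gamma_\beta(\tfrac12)<\gamma<e^\beta,\qquad\omega_j>0\ \text{ and }\ \max_{x\in\mathcal C}a_j\cdot x<0\quad(j\ge2).
\]
They can be met for every $\beta$, by taking $a_2,\dots,a_m$ near $-p$. On $\mathcal C$ only the first neuron is active, and $\uu(x)=-\gamma(p\cdot x)\proj_xp$.

For $t\in(\frac12,1)$ let $\mu_t$ be the uniform measure on $\{x\in\Sph^{d-1}:p\cdot x=t\}$, and let $x\in\supp\mu_t$. The tangent vector $g_{\mu_t}(x)$ is fixed by all orthogonal maps fixing $p$ and $x$, so it is a multiple of $\proj_xp$. It thus vanishes if and only if $p\cdot g_{\mu_t}(x)=0$. Write $x=tp+\sqrt{1-t^2}\,\xi$ and $y=tp+\sqrt{1-t^2}\,\eta$, with unit vectors $\xi,\eta\perp p$. Then $p\cdot\proj_xy=t(1-x\cdot y)$ and $1-x\cdot y=(1-t^2)(1-\xi\cdot\eta)$. Therefore
\[
p\cdot g_{\mu_t}(x)=t(1-t^2)\big(\Gamma_\beta(t)-\gamma\big).
\]
For parameters in $\mathcal U$ this vanishes for some $t\in(\frac12,1)$, which proves the first assertion.

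For the second, let $\mu_{\beta,\gamma}$ be the minimizer for the one-neuron potential $-\gamma(p\cdot x)_+^2$. By \eqref{eq:expand}, a measure $\mu$ is the minimizer if and only if it is concentrated on the set where $H_\mu$ is minimal. For this potential,
\[
H_{\delta_p}(x)=\ell(p\cdot x),\qquad\ell(t)=\beta^{-1}e^{\beta t}-\tfrac\gamma2t_+^2 .
\]
Take first $(\beta,\gamma)=(2,e^2)$. Then $\ell'$ is positive on $[-1,0]$, is strictly convex on $[0,1]$, and vanishes at $1$. So $\ell$ has no local minimum in $(-1,1)$. Since $\ell(1)=0<\ell(-1)$, the point $p$ is the only minimum point of $H_{\delta_p}$, and $\mu_{2,e^2}=\delta_p$.

By uniqueness and compactness, $\mu_{\beta,\gamma}$ is weakly continuous in $(\beta,\gamma)$, so its first variation is continuous in the uniform norm. Hence $\supp\mu_{\beta,\gamma}\subset\mathcal C$ for all $(\beta,\gamma)$ in an open neighborhood $\mathcal V$ of $(2,e^2)$, which by rotation invariance does not depend on $p$. If $\gamma<e^\beta$, then $\ell'(1)>0$, so $\mu_{\beta,\gamma}\ne\delta_p$. Uniqueness also makes $\mu_{\beta,\gamma}$ invariant under the orthogonal group of $p^\perp$. As $d\ge3$, its only possible atom in $\mathcal C$ is $p$. It is therefore not purely atomic when $(\beta,\gamma)\in\mathcal V$ and $\gamma<e^\beta$.

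Finally, for parameters in $\mathcal U$ the other neurons add a nonnegative potential which vanishes on $\mathcal C$. So $\mu_*=\mu_{\beta,\gamma}$ on the nonempty open subset of $\mathcal U$ where $(\beta,\gamma)\in\mathcal V$.
\end{proof}

\section{Normalized self-attention}

With softmax normalization the velocity is $\nabla\log f^\mu+\uu$, and $\mu$ is called stationary if this field vanishes on $\supp\mu$. For ReLU perceptrons with non-degenerate weights, \cite[Proposition 6.1]{AGR} shows that stationary measures are singular, and finitely supported if $d=2$. For GeLU we obtain finiteness in all dimensions, although without a rate in $\beta$.

\begin{proposition}\label{prop:softmax}
Let $d\ge2$ and $\beta>0$, let $\sigma$ be the GeLU, and let $\vartheta$ be in general position. There is $N(\beta,\vartheta)<\infty$ such that, for every $\mu\in\PP(\Sph^{d-1})$, the field $\nabla\log f^\mu+\uu$ has at most $N(\beta,\vartheta)$ zeros on $\Sph^{d-1}$. In particular, every stationary measure is supported on at most $N(\beta,\vartheta)$ points.
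\end{proposition}

\begin{proof}
The zeros in question are the real zeros of $G_\mu=\beta F_\mu+f^\mu\uu$, which is a holomorphic tangent field on $\QQ$.

\smallskip\noindent\textbf{Step 1. Real zeros are isolated in $\QQ$.}
Suppose that an irreducible component $X$ of $\QQ\cap G_\mu^{-1}(0)$ has positive dimension and contains $x_0\in\Sph^{d-1}$. In this step constants may depend on $\beta$, $\mu$ and $X$. The differential of $f^\mu e^{\vv/2}$ on $\QQ$ is $\xi\mapsto e^{\vv/2}G_\mu\cdot\xi$. So $f^\mu e^{\vv/2}$ is constant on $X$, and its value at $x_0$ is positive. By \eqref{eq:type}, on $X$ we have
\begin{equation}\label{eq:onX}
\re\vv(z)\ge-C(1+|z|),\qquad|\uu(z)|=\frac{\beta|F_\mu(z)|}{|f^\mu(z)|}\le e^{C(1+|z|)+\frac12\re\vv(z)} .
\end{equation}
Rescale the function of Lemma \ref{lem:barrier} so that $\supp\chi\subset B_1$ and $\chi(0)=4$. Let $U\supset\BB$ be an open set on which it is psh. For large $R$, \eqref{eq:onX} shows that $1+R^{-3/2}\vv$ has positive real part on $X\cap\overline B_R$. Its principal logarithm $w$ is holomorphic near this set, with $|\im w|\le\pi/2$. Consider
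\[
\psi(z)\coloneqq\chi(z/R)-\re\big(w(z)^2\big)\le\chi(z/R)+\frac{\pi^2}4-(\re w(z))^2 .
\]
We have $\psi(x_0)\to4$ as $R\to\infty$, while $\psi\le\pi^2/4<3$ on $X\cap\partial B_R$. So for large $R$, every maximum point $z$ of $\psi$ on $X\cap\overline B_R$ lies in $B_R$ and satisfies $(\re w(z))^2\le\max\chi$. At such a point $|\vv(z)|\le CR^{3/2}$, and hence $|\uu(z)|\le e^{CR^{3/2}}$ by \eqref{eq:onX}. For large $R$, Lemma \ref{lem:growth} applied to $\overline B_1\setminus U$ forces $z/R\in U$. Thus $\psi$ is psh near all its maximum points, which contradicts Lemma \ref{lem:max}.

\smallskip\noindent\textbf{Step 2. Uniformity in $\mu$.}
Suppose that the number of real zeros of $G_{\mu_k}$ tends to infinity. Passing to a subsequence, $\mu_k\to\mu$ weakly, so $G_{\mu_k}\to G_\mu$ locally uniformly. By Step 1, $G_\mu$ has finitely many real zeros, each isolated in $\QQ$. In coordinates near each of them, these fields are holomorphic maps from a ball of $\CC^{d-1}$ to $\CC^{d-1}$. By Rouch\'e's theorem for such maps \cite{Chirka}, for large $k$ the number of zeros of $G_{\mu_k}$ in a fixed small ball is at most the multiplicity of the zero of $G_\mu$ at its center, which is finite. Outside these balls, $G_{\mu_k}$ has no real zero for large $k$. This is a contradiction.
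\end{proof}

\end{document}
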